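# Worst-Case Noise Amplification in Shuffled Multi-Channel Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koka, Tsakiris, Muma and Béjar Haro proved that $M$ nondegenerate low-pass filtered spike trains on $K$ locations are determined by $N\ge MK$ noiseless samples, even if the channel labels are permuted at every sampling instant. We determine how stable this recovery can be made. We fix $M\ge2$ and $0<\varepsilon\le1/4$ and let $K$ grow. The locations are known and well spread, and $N\ge4MK/\varepsilon$ is subexponential in $K$. For worst-case signals and shuffles in Gaussian noise, the smallest error to which all but $\varepsilon M$ channels can be recovered is then $\Theta(\log M)^K$ times the noise level, with constants that depend only on $\varepsilon$. The lower bound is an explicit example that applies to every estimator. The upper bound is attained by least squares, and improves the base of order $M$ given by the counting argument behind the noiseless theorem. It follows from a Remez inequality for unordered tuples of polynomials of large degree.

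## I. Introduction

Samples that have lost their channel labels arise when several moving sources are recorded together, as in target tracking or calcium imaging. Koka *et al.* [1] modeled this situation by permuting the $M$ channel values at each of $N$ sampling instants. They considered distinct channels made of low-pass filtered spikes at $K$ off-grid locations, none of which cancels in the sum of the channels. They showed that $N\ge MK$ noiseless samples determine such channels up to their order. Guarantees under noise, and estimation with more than two channels, were left for future work.

Here, we ask how strongly shuffling can amplify noise. With known locations and correct labels, least squares recovers each channel with an error of order $\sigma\sqrt K$, where $\sigma$ is the noise level. Without labels, the argument of [1] shows that each true channel is close to some estimated channel on a fraction $1/M$ of the samples. Extrapolating from such a fraction can amplify errors by about $(4M/\pi)^K$. This suggests that each spike costs a factor proportional to $M$.

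We show that an exponential loss is unavoidable. However, if a small fixed fraction of the channels may be missed, the cost per spike is only of order $\log M$.

*Main Contributions.* The results hold for fixed $M$ and sufficiently large degree or number of spikes.

(i) We extend the Remez inequality from one polynomial to unordered $M$-tuples, at the price of a factor of order $\ln(2M)$ (Theorem 1).

(ii) We construct signals on which every estimator, with constant probability, amplifies the noise by $(\log_2M)^{K-o(K)}$ in more than a quarter of the channels (Theorem 2).

(iii) We show that, for $N\ge4MK/\varepsilon$, least squares recovers all but $\varepsilon M$ channels with amplification at most $(800\varepsilon^{-1}\ln 2M)^{K+o(K)}$ (Theorem 3). For $M=2$ and $N/K\to\infty$, the optimal base is exactly $1+\sqrt2$ (Corollary 1).

Statements (ii) and (iii) assume known, well-spread locations and subexponential $N$ (Definition 4). Equispaced locations with a suitable offset qualify, and so do uniformly random ones with high probability.

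*Organization.* Section II discusses related work. Section III proves the Remez inequality for tuples, first for two channels and then in general. Section IV derives the lower and upper bounds for shuffled sparse signals, and Section V concludes.

*Notation.* Bold letters denote vectors, matrices and tuples, and $j$ is the imaginary unit. We write $\mathbb T$ for the unit circle and $\mu$ for its normalized arc length. For a polynomial $p$, we put $\|p\|=\max_{\mathbb T}|p|$. Vector norms are Euclidean. The Chebyshev polynomial of degree $n$ is $\mathsf T_n$, and $x^+=\max\{x,0\}$.

## II. Related Work

*Cross-Channel Unlabeled Sensing.* The uniqueness theorem of [1] was extended to unions of subspaces in [2]. Both works study noise through experiments. The problem amounts to recovering $M$ points from unlabeled one-dimensional projections, and the number of projections needed is studied in [3]–[6].

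The general stability estimates in [4], [5] use the smallest singular values of row submatrices. Like the counting argument above, they treat one pair of channels at a time. For real data, Dym *et al.* [5] also proved that the distortion is always $\Omega(\sqrt M)$ and that suitable random matrices achieve about $M^2$. These bounds do not determine the behavior of the Fourier matrices of [1]. Our example uses the classical construction with even and odd subset sums [3], [5], applied to Dolph–Chebyshev windows [7].

*Sign Retrieval.* Two shuffled channels reveal their sum, and their difference up to a sign at each sample. The instability of sign retrieval caused by functions with almost disjoint supports is well known [8], [9]. Our two-channel statement combines this idea with the sharp Remez inequality of Tikhonov and Yuditskii [10]. The main new result is the dependence on $M$.

*Potential Theory and Entropy.* Passing from linear relations among analytic functions to inequalities among subharmonic limits is the method of Eremenko and Sodin [11]. Lemma 3 is in the spirit of their form of the second main theorem. Lemma 2 is related to the convexity of the Lovász extension [12], and our regularization is the sup-convolution from the theory of viscosity solutions [13]. Entropy inequalities have also been used for exact list recovery of codes [14].

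## III. Cross-Channel Remez Inequality

We first compare tuples of polynomials whose unordered values are close on $\mathbb T$.

**Definition 1 (Mismatch).** For $M$-tuples $\boldsymbol f,\boldsymbol g$ in a normed space and $R>0$, let
$$
\operatorname{mis}_R(\boldsymbol f,\boldsymbol g)=\min_{\pi}\frac1M\,\#\{m:\|f_m-g_{\pi(m)}\|>R\},
$$
where $\pi$ ranges over the permutations of $\{1,\dots,M\}$.

The sharp Remez inequality [10, Theorem 1.2] reads as follows. If $\deg p\le n$ and $|p|\le1$ on a subset of $\mathbb T$ of $\mu$-measure at least $\alpha\in(0,1)$, then
$$
\|p\|\le \mathsf T_n\!\left(\frac1{\sin(\pi\alpha/2)}\right)\le\cot^n\frac{\pi\alpha}{4}. \tag{1}
$$

*Two-Channel.* With two channels there are only two orderings, and (1) suffices.

**Proposition 1.** Let $\boldsymbol f,\boldsymbol g$ be pairs of polynomials of degree at most $n$. Suppose that $\operatorname{mis}_1(\boldsymbol f(z),\boldsymbol g(z))=0$ outside a subset of $\mathbb T$ of measure $\beta<1$. Then $\operatorname{mis}_R(\boldsymbol f,\boldsymbol g)=0$ for $R=\cot^n(\pi(1-\beta)/8)$.

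*Proof.* One of the two permutations matches both values on a set of measure at least $(1-\beta)/2$. Apply (1) to the two corresponding differences. ∎

*Multi-Channel.* For larger $M$, we follow the clusters formed by all $2M$ values simultaneously. Let $\mathcal A$ be an index set of size $L=2M$, with $M$ *positive* elements for $\boldsymbol f$ and $M$ *negative* elements for $\boldsymbol g$. For a partition $\mathcal P$ of $\mathcal A$, define its entropy and imbalance by
$$
H(\mathcal P)=\sum_{\mathcal B\in\mathcal P}\frac{|\mathcal B|}{L}\ln\frac{L}{|\mathcal B|},\qquad
\operatorname{imb}(\mathcal P)=\frac1L\sum_{\mathcal B\in\mathcal P}|\operatorname{ex}(\mathcal B)|.
$$
Here $\operatorname{ex}(\mathcal B)$ is the number of positive elements of $\mathcal B$ minus the number of negative ones. Among perfect matchings of positive to negative elements, the least possible fraction of pairs that join different blocks is $\operatorname{imb}(\mathcal P)$.

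We write $\mathcal P\vee\mathcal P'$ for the common refinement. If $\mathcal P$ and $\mathcal P'$ both refine $\mathcal R$, subadditivity of conditional entropy gives
$$
H(\mathcal P)+H(\mathcal P')\ge H(\mathcal P\vee\mathcal P')+H(\mathcal R). \tag{2}
$$

**Lemma 1.** If $\mathcal P'$ refines $\mathcal P$, then $\operatorname{imb}(\mathcal P')\le\operatorname{imb}(\mathcal P)+2\big(H(\mathcal P')-H(\mathcal P)\big)$.

*Proof.* Let $\mathcal B^*$ be a largest block of $\mathcal P'$ inside $\mathcal B\in\mathcal P$. The blocks $\mathcal B'\subset\mathcal B$ of $\mathcal P'$ satisfy
$$
\sum_{\mathcal B'}|\operatorname{ex}(\mathcal B')|\le|\operatorname{ex}(\mathcal B)|+2|\mathcal B\setminus\mathcal B^*|.
$$
The contribution of $\mathcal B$ to $H(\mathcal P')-H(\mathcal P)$ is at least $\frac{|\mathcal B|}L\ln\frac{|\mathcal B|}{|\mathcal B^*|}\ge\frac{|\mathcal B\setminus\mathcal B^*|}{L}$. Summing over $\mathcal B$ proves the claim. ∎

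On an exponential scale, the triangle inequality becomes ultrametric. This motivates the next definition.

**Definition 2 (Hierarchy).** A hierarchy is a symmetric real array $u=(u_{ab})$, indexed by distinct $a,b\in\mathcal A$, such that $u_{ac}\le\max\{u_{ab},u_{bc}\}$ for all distinct $a,b,c$. For $s\in\mathbb R$, the partition $\mathcal P_s(u)$ places distinct $a,b$ in the same block exactly when $u_{ab}\le s$. We put $H_s(u)=H(\mathcal P_s(u))$.

Applying a nondecreasing function to all entries preserves hierarchies. So does taking entrywise maxima, and $\mathcal P_s(\max\{u,u'\})=\mathcal P_s(u)\vee\mathcal P_s(u')$.

Let $u_a^{(1)}\le\dots\le u_a^{(L-1)}$ be the entries $u_{ab}$, $b\ne a$, in increasing order. We use the weighted sum
$$
\langle F(u)\rangle=\frac1L\sum_{a\in\mathcal A}\sum_{k=1}^{L-1}\ln\!\Big(\frac{k+1}{k}\Big)\,F\big(u_a^{(k)}\big),
$$
whose weights add up to $\ln L$. Derivatives inside the brackets are likewise those of $u_a^{(k)}$.

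If the block of $a$ in $\mathcal P_s(u)$ has size $l$, then $u_a^{(k)}>s$ exactly when $k\ge l$. The sum over $k$ therefore telescopes, and
$$
H_s(u)=\langle\mathbf 1\{u>s\}\rangle,\qquad \langle u\rangle-\langle u'\rangle=\int_{\mathbb R}\big(H_s(u)-H_s(u')\big)\,ds. \tag{3}
$$
Order statistics of convex functions need not be convex. For hierarchies, this particular combination of them is.

**Lemma 2.** Let $u(\tau)$ be a hierarchy for every $\tau\in\mathbb R$, and let each entry be convex in $\tau$. Then $\langle u(\tau)\rangle$ is convex.

*Proof.* The function is continuous. It thus suffices to prove the midpoint inequality at each $\tau$ for all sufficiently small steps $h$.

Put $u=u(\tau)$ and $u^\pm=u(\tau\pm h)$, so that $u^++u^-\ge2u$ entrywise. Choose $\gamma>0$ such that distinct values among the entries of $u$ differ by more than $2\gamma$. Take $h$ so small that every entry of $u^\pm$ differs from that of $u$ by less than $\gamma$.

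Let $s_0$ be the value of an entry of $u$. Let $0<|r|<\gamma$ be such that $s_0+r$ is not an entry of $u^+$. Both $\mathcal P_{s_0+r}(u^+)$ and $\mathcal P_{s_0-r}(u^-)$ refine $\mathcal P_{s_0}(u)=\mathcal P_{s_0+|r|}(u)$. If $a,b$ share a block in both, then $2u_{ab}\le u^+_{ab}+u^-_{ab}<2s_0$. Hence their common refinement refines $\mathcal P_{s_0-|r|}(u)$. By (2),
$$
H_{s_0+r}(u^+)+H_{s_0-r}(u^-)\ge H_{s_0+r}(u)+H_{s_0-r}(u).
$$
Integrate over $r\in(-\gamma,\gamma)$ and sum over the distinct values $s_0$. For $s$ outside the disjoint intervals $(s_0-\gamma,s_0+\gamma)$, the three hierarchies give the same partition. So (3) yields $\langle u^+\rangle+\langle u^-\rangle\ge2\langle u\rangle$. ∎

**Definition 3 (Regular Field).** A regular field assigns a hierarchy $u(z)$ to each $z\in\mathbb C$ such that, for some $C\ge0$, every entry $u_{ab}$ is subharmonic, $u_{ab}(z)+C|z|^2$ is convex, and $u_{ab}(z)\le\ln^+|z|+C$.

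We recall standard facts about a function $F$ for which $F+C|z|^2$ is convex [15, Chapter 6]. It is locally Lipschitz and has a second-order Taylor expansion almost everywhere. Its distributional Laplacian is a measure with nonnegative singular part. The density of this measure is the Laplacian read from the Taylor expansion.

Call $z$ a *good point* of a regular field if all entries have such expansions at $z$, and entries with equal values at $z$ have equal expansions. Almost every point is good, because the expansion of a difference vanishes at a density point of its zero set. Near a good point $z$, the function $u_a^{(k)}$ always equals one of the entries tied with it at $z$. It therefore shares their expansion.

**Lemma 3.** Every regular field satisfies
$$
\int_{\mathbb C}\big\langle\mathbf 1\{1\le u\le3\}\,|\nabla u|^2\big\rangle\,dA\le6\pi\ln L,
$$
where $dA$ is area measure. The bound does not depend on $C$.

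*Proof.* Choose a convex $C^2$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, with $\phi''=1$ on $[1,3]$, and with $0\le\phi'\le3$. Put $\Phi(z)=\langle\phi(u(z))\rangle$.

Since $\phi$ is a supremum of affine functions with slopes in $[0,3]$, each function $\phi(u_{ab}(z))+3C|z|^2$ is convex. These functions form a hierarchy at every $z$. Lemma 2, applied on each line, shows that $\Phi(z)+3C(\ln L)|z|^2$ is convex. The singular part of $\Delta\Phi$ is therefore nonnegative.

At a good point, subharmonicity gives $\Delta u_a^{(k)}\ge0$. Hence the density of $\Delta\Phi$ satisfies
$$
\big\langle\phi'(u)\Delta u+\phi''(u)|\nabla u|^2\big\rangle\ge\big\langle\mathbf 1\{1\le u\le3\}|\nabla u|^2\big\rangle .
$$
In particular, $\Phi$ is subharmonic. Since $\Phi(z)\le3(\ln L)\ln^+|z|+O(1)$, Jensen's formula bounds the total mass of $\Delta\Phi$ by $6\pi\ln L$. ∎

We now show that the clusters at a point of $\mathbb T$ almost determine the clusters along a short radial segment.

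**Lemma 4.** Let $u$ be a regular field and $0<\rho\le1$. For $z\in\mathbb T$, define the hierarchy
$$
u^*_{ab}(z)=\max_{0\le\tau\le\rho}\big\{u_{ab}((1+\tau)z)-\tau/\rho\big\}.
$$
Then
$$
\int_{\mathbb T}\int_1^2\big(H_s(u^*(z))-H_s(u(z))\big)\,ds\,d\mu(z)\le\tfrac34\,\rho\ln L .
$$

*Proof.* By (3), the functional $S(u)=\int_1^2H_s(u)\,ds$ equals $\langle\min\{(u-1)^+,1\}\rangle$. Fix $z\in\mathbb T$. With entrywise maxima, put
$$
w(\tau)=u((1+\tau)z)-\tau/\rho,\qquad \bar w(\tau)=\max_{[0,\tau]}w,\qquad \hat w=\max_{[\tau,\tau+h]}w .
$$
Both $\bar w(\tau)$ and $\hat w$ dominate $w(\tau)$, and their maximum is $\bar w(\tau+h)$. Applying (2) at every level $s$ gives
$$
S(\bar w(\tau+h))-S(\bar w(\tau))\le S(\hat w)-S(w(\tau)).
$$
If $(1+\tau)z$ is a good point, tied entries have equal derivatives. Therefore
$$
\hat w_a^{(k)}=w_a^{(k)}+h\big(\partial_\tau w_a^{(k)}\big)^++o(h)\qquad(h\downarrow0).
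$$
The function $S(\bar w(\tau))$ is Lipschitz on $[0,\rho]$. For almost every $(z,\tau)$ we obtain
$$
\frac{d}{d\tau}S(\bar w(\tau))\le\big\langle\mathbf 1\{1\le w\le2\}(\partial_\tau w)^+\big\rangle
\le\frac\rho4\big\langle\mathbf 1\{1\le u\le3\}|\nabla u|^2\big\rangle ,
$$
where $u$ is evaluated at $(1+\tau)z$. The second step uses $0\le\tau/\rho\le1$ and $x-1/\rho\le\rho x^2/4$.

Now $\bar w(0)=u(z)$ and $\bar w(\rho)=u^*(z)$. Integrate over $\tau$ and $z$, use $d\tau\,d\mu\le dA/(2\pi)$, and apply Lemma 3. ∎

We can now prove the main result of this section.

**Theorem 1 (Cross-Channel Remez Inequality).** For every $M\ge1$ and $\lambda\ge1$ there is $n_0(M,\lambda)$ with the following property. If $n\ge n_0$ and $\boldsymbol f,\boldsymbol g$ are $M$-tuples of complex polynomials of degree at most $n$, then
$$
\operatorname{mis}_{\lambda^n}(\boldsymbol f,\boldsymbol g)\le\int_{\mathbb T}\operatorname{mis}_1(\boldsymbol f(z),\boldsymbol g(z))\,d\mu(z)+\frac{400\ln(2M)}{\lambda}. \tag{4}
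$$

*Proof.* The right side exceeds $1$ when $\lambda\le225$, so assume $\lambda>225$ and put $\rho=225/\lambda$. We will fix $\delta>0$ depending only on $M$ and $\lambda$.

*Step 1: Regularization.* Index the $2M$ polynomials by $\mathcal A$, and let $p_{ab}$ be the difference of those indexed by $a$ and $b$. Define
$$
G^n_{ab}=\Big(\tfrac1n\ln\|p_{ab}\|\Big)^+,\qquad
u^n_{ab}(z)=\Big(\sup_{\xi\in\mathbb C}\Big\{\tfrac1n\ln|p_{ab}(z+\xi)|-\tfrac{|\xi|^2}{\delta}\Big\}\Big)^+ .
$$
These quantities have five properties.

(a) We have $G^n_{ab}-(|z|+1)^2/\delta\le u^n_{ab}(z)\le G^n_{ab}+\ln^+|z|+\delta$. For the lower bound, choose $z+\xi$ where $|p_{ab}|$ is maximal on $\mathbb T$. For the upper bound, use $|p(z)|\le\|p\|\max\{1,|z|\}^n$ and $\ln^+|z+\xi|\le\ln^+|z|+|\xi|$.

(b) The function $u^n_{ab}(z)+|z|^2/\delta$ is convex, as one sees by taking $z+\xi$ as the variable of the supremum. Moreover, $u^n_{ab}$ is subharmonic, being a continuous supremum of subharmonic functions.

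(c) By the triangle inequality, $u^n_{ac}\le\max\{u^n_{ab},u^n_{bc}\}+(\ln2)/n$. The same holds for $G^n$.

(d) For every $z\in\mathbb T$,
$$
\max_{0\le\tau\le\rho}u^n_{ab}((1+\tau)z)\ge G^n_{ab}-\ln(11/\rho).
$$
Indeed, by Bernstein's inequality, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|+1)^n$ at any $x\in\mathbb C$. The affine map taking our segment to $[-1,1]$ takes $\mathbb T$ into $\{|x|\le4/\rho+1\}$.

(e) The set of $z\in\mathbb T$ with $|p_{ab}(z)|\le1$ and $u^n_{ab}(z)>1/2$ has measure $O(\delta^{1/3})$, with an absolute constant. This is clear if $p_{ab}=0$. Otherwise, let $\zeta$ run over the at most $n$ zeros of $p_{ab}$. Since $\ln(1+x)\le\sqrt x$,
$$
\frac1n\ln\left|\frac{p_{ab}(z+\xi)}{p_{ab}(z)}\right|-\frac{|\xi|^2}\delta
\le\frac1n\sum_\zeta\left(\sqrt{\frac{|\xi|}{|z-\zeta|}}-\frac{|\xi|^2}{\delta}\right)
\le\frac{\delta^{1/3}}n\sum_\zeta|z-\zeta|^{-2/3}.
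$$
The integral of $|z-\zeta|^{-2/3}$ over $\mathbb T$ is bounded uniformly in $\zeta$, so Markov's inequality proves the claim.

Fix $\delta$ so that the union $\mathcal Z_n$ of the sets in (e), over all pairs, has measure at most $(\ln L)/\lambda$.

*Step 2: Passage to a limit.* Suppose that (4) fails along a sequence $n\to\infty$. Pass to a subsequence on which every $G^n_{ab}$ has a limit $G_{ab}\in[0,\infty]$. Call a pair *finite* if $G_{ab}<\infty$. By (c), the finite pairs define an equivalence relation.

By (a), (b) and the compactness of locally bounded families of convex functions, we may assume that $u^n_{ab}$ converges locally uniformly to some $u_{ab}$ for every finite pair. For the other pairs, $u^n_{ab}\to\infty$ uniformly on $\mathbb T$, and we define
$$
u_{ab}(z)=D+\tfrac12\ln(1+|z|^2).
$$
Here $D>2$ is a common constant, chosen by (a) so that this function dominates the entries of all finite pairs. By (a)–(c), the resulting $u$ is a regular field.

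*Step 3: Comparison of the mismatches.* Let $n$ be large in the subsequence and $1\le s\le2$.

If $z\in\mathbb T\setminus\mathcal Z_n$ and $|p_{ab}(z)|\le1$, then $u^n_{ab}(z)\le1/2$. The pair is thus finite, and $u_{ab}(z)\le1$. Hence every pair matched within distance $1$ at $z$ lies in a block of $\mathcal P_s(u(z))$, and
$$
\operatorname{imb}\big(\mathcal P_s(u(z))\big)\le\operatorname{mis}_1(\boldsymbol f(z),\boldsymbol g(z))\qquad(z\notin\mathcal Z_n). \tag{5}
$$
Next, suppose that $u^*_{ab}(z)\le s$. The pair is finite because $D>2$. The limit of (d) gives $G_{ab}\le3+\ln(11/\rho)<\ln\lambda$, since $11e^3<225$. So $\|p_{ab}\|\le\lambda^n$ for large $n$, and
$$
\operatorname{mis}_{\lambda^n}(\boldsymbol f,\boldsymbol g)\le\operatorname{imb}\big(\mathcal P_s(u^*(z))\big)\qquad(z\in\mathbb T). \tag{6}
$$
There are finitely many pairs, so the required size of $n$ does not depend on $z$ or $s$.

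The partition in (6) refines the one in (5). Apply Lemma 1, average over $z$ and $s$, and use Lemma 4. This gives
$$
\operatorname{mis}_{\lambda^n}(\boldsymbol f,\boldsymbol g)\le\int_{\mathbb T}\operatorname{mis}_1(\boldsymbol f(z),\boldsymbol g(z))\,d\mu+\mu(\mathcal Z_n)+\tfrac32\rho\ln L .
$$
The last two terms total at most $339(\ln L)/\lambda$, which contradicts the failure of (4). ∎

## IV. Noisy Recovery of Shuffled Sparse Signals

### A. Sparse Signal Model

We use the sensing matrix of [1]. Let $N\ge K$ and $\omega=e^{j2\pi/N}$. Let $t_0,\dots,t_{K-1}\in[0,1)$ be distinct, and put $v_k=e^{-j2\pi t_k}$, with $v_k^N\ne\pm1$. The product $\boldsymbol E=\boldsymbol W\boldsymbol V$ of the inverse DFT matrix and the Vandermonde matrix of the $v_k$ has entries
$$
[\boldsymbol E]_{ik}=\frac1N\,\frac{1-v_k^N}{1-v_k\omega^i},\qquad 0\le i<N .
$$
Put $n=K-1$ and $q(z)=\prod_k(1-v_kz)$. By partial fractions, the column space of $\boldsymbol E$ is
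$$
\mathcal E=\big\{\big(f(\omega^i)/q(\omega^i)\big)_{i=0}^{N-1}:\deg f\le n\big\}. \tag{7}
$$
The signal is $\boldsymbol x=(\boldsymbol x_1,\dots,\boldsymbol x_M)\in\mathcal E^M$, and we observe
$$
\boldsymbol y=\boldsymbol\Pi(\boldsymbol x+\boldsymbol e).
$$
The unknown *shuffle* $\boldsymbol\Pi$ permutes the $M$ values at each sample index. *Gaussian noise* means that $\boldsymbol e$ has independent circular complex Gaussian entries of variance $\sigma^2$. The locations are known to the estimator.

Let $q_{\max}$ and $q_{\min}$ be the largest and smallest of the numbers $|q(\omega^i)|$. The locations enter our bounds only through $\kappa=q_{\max}/q_{\min}$.

**Definition 4 (Well-Spread Locations).** A sequence of such models with $K\to\infty$ is well spread if $\ln(\kappa N)=o(K)$.

Suppose that $\ln N=o(K)$. The equispaced locations $t_k=k/K+1/(4KN)$ are well spread, because $q(z)=1-v_0^Kz^K$ and $\kappa\le2N$. For independent uniform locations, each $\ln|q(\omega^i)|$ is a sum of $K$ independent centered variables with exponential tails. Bernstein's concentration inequality and a union bound give $\ln\kappa=O(\sqrt{K\ln N})$ with high probability.

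### B. Lower Bound for Every Estimator

**Theorem 2.** Let $M\ge2$ and $d=\lfloor\log_2(2M)\rfloor$. Let $K$ be sufficiently large in terms of $M$, and put
$$
R=\frac{\sigma}{100\,\kappa\sqrt{MK}}\cot^{K-1}\frac{\pi}{4d}.
$$
For every $N\ge K$ and all locations as above, there are two signals, each with a fixed shuffle, with the following property. Under Gaussian noise, every estimator $\hat{\boldsymbol x}$ has $\operatorname{mis}_R(\boldsymbol x,\hat{\boldsymbol x})>1/4$ with probability at least $0.45$ for one of the two signals $\boldsymbol x$. Both signals can be chosen to have distinct channels whose sum has $K$ nonzero weights.

*Proof.* Define polynomials of degree $n$ by
$$
\psi_0(e^{j\theta})=e^{jn\theta/2}\,\mathsf T_n\!\left(\frac{\cos(\theta/2)}{\sin(\pi/2d)}\right),\qquad \psi_r(z)=\psi_0\big(ze^{-j2\pi r/d}\big),\quad 0\le r<d .
$$
Each $\psi_r$ is bounded by $1$ on an arc of length $2\pi/d$, and these $d$ arcs cover $\mathbb T$. The common norm of the $\psi_r$ is
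$$
A=\mathsf T_n\big(1/\sin(\pi/2d)\big)\ge\tfrac12\cot^n(\pi/4d).
$$
At the peak of one $\psi_r$, the others have modulus at most $\mathsf T_n(\max\{1,\cos(\pi/d)/\sin(\pi/2d)\})$, which is $o(A)$ as $n\to\infty$. For large $K$, the subset sums $f_{\mathcal S}=\sum_{r\in\mathcal S}\psi_r$ therefore have pairwise distances at least $A/2$.

Let $\boldsymbol f$ contain the $2^{d-1}$ sums with $|\mathcal S|$ even, and let $\boldsymbol f'$ contain those with $|\mathcal S|$ odd. Complete both tuples with the polynomials $(d+l)\psi_0$, $1\le l\le M-2^{d-1}$. These have distance at least $A$ from every subset sum. Multiply both tuples by $c=\sigma q_{\min}/(10\sqrt{MN})$, and let $\boldsymbol x,\boldsymbol x'$ be the corresponding signals under (7).

At each sample point $\omega^i$, some $r$ has $|\psi_r(\omega^i)|\le1$. Adding or removing $r$ is a bijection between even and odd subsets, and it changes each sum by at most $1$ at that point. Hence some shuffle satisfies
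$$
\|\boldsymbol x-\boldsymbol\Pi\boldsymbol x'\|\le c\sqrt{MN}/q_{\min}=\sigma/10 .
$$
By Pinsker's inequality, the laws of $\boldsymbol x+\boldsymbol e$ and $\boldsymbol\Pi(\boldsymbol x'+\boldsymbol e)$ are within $0.1$ in total variation.

For $\deg p\le n$, Parseval's identity and the Cauchy–Schwarz inequality give $\sum_i|p(\omega^i)|^2\ge(N/K)\|p\|^2$. Each of the $2^{d-1}>M/2$ even sums thus gives a channel of $\boldsymbol x$ whose distance from every channel of $\boldsymbol x'$ is at least
$$
\frac{c}{q_{\max}}\sqrt{\frac NK}\,\frac A2>2R .
$$
So $\operatorname{mis}_{2R}(\boldsymbol x,\boldsymbol x')>1/2$. Composing matchings gives
$$
\operatorname{mis}_{2R}(\boldsymbol x,\boldsymbol x')\le\operatorname{mis}_R(\boldsymbol x,\hat{\boldsymbol x})+\operatorname{mis}_R(\boldsymbol x',\hat{\boldsymbol x}),
$$
so no estimate succeeds for both signals. The two failure probabilities therefore add up to at least $0.9$.

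The channels are distinct by construction. Adding one generic element of $\mathcal E$ to all channels of both signals makes all weights of their sums nonzero and changes no distance. ∎

For $N\ge MK$, both signals satisfy the hypotheses of [1, Theorem 2], so each is uniquely recoverable without noise. Note also that $\cot(\pi/4d)\ge d>\log_2M$. The tuples $\boldsymbol f,\boldsymbol f'$ therefore show that the factor $\ln(2M)$ in (4) has the optimal order.

### C. Upper Bound for Least Squares

A least-squares estimate $\hat{\boldsymbol x}$ minimizes $\|\boldsymbol y-\hat{\boldsymbol\Pi}\hat{\boldsymbol x}\|$ over all shuffles and all signals in $\mathcal E^M$. It is the $M$-channel form of the maximum likelihood estimate considered in [1].

**Theorem 3.** Let $M\ge2$ and $0<\varepsilon<1$. Let $K$ be sufficiently large in terms of $M$ and $\varepsilon$, and let $N\ge4MK/\varepsilon$. For all locations as above, all signals and shuffles, and all $\eta>0$ and noise vectors with $\|\boldsymbol e\|\le\eta$, every least-squares estimate satisfies
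$$
\operatorname{mis}_R(\boldsymbol x,\hat{\boldsymbol x})\le\varepsilon\qquad\text{for}\qquad R=2\eta\kappa\sqrt N\left(\frac{800\ln(2M)}{\varepsilon}\right)^{K-1}.
$$

*Proof.* Optimality gives $\|\boldsymbol\Pi\boldsymbol x-\hat{\boldsymbol\Pi}\hat{\boldsymbol x}\|\le2\eta$. Let $\boldsymbol f,\boldsymbol g$ be the polynomials representing $\boldsymbol x,\hat{\boldsymbol x}$ in (7), divided by $2\eta q_{\max}$. For each $i$ there is then a permutation $\pi_i$ with
$$
|f_m(\omega^i)-g_{\pi_i(m)}(\omega^i)|\le1\qquad\text{for all }m.
$$
We use $\pi_i$ on the whole half-open arc from $\omega^i$ to $\omega^{i+1}$.

For a fixed pair $(m,m')$, the function $|f_m-g_{m'}|^2-1$ on $\mathbb T$ is a trigonometric polynomial of degree at most $n$. It either vanishes identically or has at most $2n$ zeros. So there are at most $2n$ arcs on which it starts nonpositive and becomes positive. Summing over the $M^2$ pairs gives
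$$
\int_{\mathbb T}\operatorname{mis}_1(\boldsymbol f(z),\boldsymbol g(z))\,d\mu(z)\le\frac{2nM^2}{MN}=\frac{2nM}{N}\le\frac\varepsilon2 . \tag{8}
$$
Theorem 1 with $\lambda=800\ln(2M)/\varepsilon$ now gives $\operatorname{mis}_{\lambda^n}(\boldsymbol f,\boldsymbol g)\le\varepsilon$. By (7), two of these polynomials within distance $\lambda^n$ correspond to channels within distance $2\eta q_{\max}\sqrt N\lambda^n/q_{\min}=R$. ∎

Together, the two theorems give our main result.

**Corollary 1 (Noise Amplification).** Fix $M\ge2$ and $0<\varepsilon\le1/4$. Consider a well-spread sequence of models with known locations, Gaussian noise and $N\ge4MK/\varepsilon$. Let $R_K^\star$ be the infimum of the radii $R$ for which some estimator achieves $\operatorname{mis}_R(\boldsymbol x,\hat{\boldsymbol x})\le\varepsilon$ with probability at least $2/3$, for every signal and shuffle. Then
$$
\log_2M\le\liminf_{K\to\infty}\Big(\frac{R^\star_K}{\sigma}\Big)^{1/K}\le\limsup_{K\to\infty}\Big(\frac{R^\star_K}{\sigma}\Big)^{1/K}\le\frac{800\ln(2M)}{\varepsilon}.
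$$
If $M=2$ and $N/K\to\infty$, the limit exists and equals $1+\sqrt2$.

*Proof.* The lower bound follows from Theorem 2. By Markov's inequality, $\|\boldsymbol e\|\le2\sigma\sqrt{MN}$ with probability at least $3/4$, so Theorem 3 gives the upper bound.

For $M=2$, Theorem 2 has base $\cot(\pi/8)=1+\sqrt2$. A nonzero mismatch is at least $1/2$, so (8) lets us apply Proposition 1 with $\beta\le8n/N\to0$. Using it in place of Theorem 1 gives the same base in the upper bound. ∎

**Remark 1.** A minimum separation is enough for the order $\log M$. Suppose that $\ln N=o(K)$, that the locations are at least $c/K$ apart on the circle, and that they are at least $e^{-o(K)}$ away from the sampling grid. The $l$th nearest location to a sample is at distance at least $(l-1)c/(2K)$. Hence $q_{\min}\ge(2c/e)^Ke^{-o(K)}$, while $q_{\max}\le2^K$. The two outer bounds in Corollary 1 then hold after multiplication by $c/e$ and $e/c$, respectively.

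**Remark 2.** The sample count in Theorem 3 cannot be lowered to $N\ge M(K-1)$. For $N=Mn$ and $n\ge1$, the tuples $f_m(z)=e^{j2\pi m/M}z^n$ and $g_m(z)=e^{j2\pi m/M}$ have the same unordered values at all sample points. Recovery then fails even without noise. This is a form of the classical regular-polygon example from discrete tomography.

## V. Conclusion

We determined how far the noiseless theorem of [1] can be made stable. For a fixed number of channels, many well-spread spikes at known locations and $N\ge4MK/\varepsilon$, recovering all but a fixed fraction $\varepsilon\le1/4$ of the channels costs a factor of order $\log M$ per spike in the worst case. Neither a better estimator nor subexponential oversampling removes this cost.

Several questions remain. The required size of $K$ in the upper bound comes from a compactness argument and is not explicit. For the recovery of *every* channel, Theorem 3 with $\varepsilon=1/(2M)$ and $N\ge8M^2K$ leaves the base between $\log_2M$ and $O(M\log M)$. We give no efficient method for computing the least-squares estimate, and we do not treat the decaying exponential pulses used in the experiments of [1].
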